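# A Short Proof of the PerAda Generalization Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble distillation lets a federated server merge models trained on heterogeneous data. The main theorem of PerAda (Xie et al.) bounds the error of the distilled model on a target distribution. Its proof passes through nine lemmas and relies on VC-based domain adaptation and an $\ell_\infty$ vector-contraction theorem. We give a short proof whose only imported result is the bounded-differences inequality. The key observation is that the local models whose training error most understates their target error do not depend on the target sample. One application of Hoeffding's inequality therefore handles all clients and all local models at once. The resulting bound is also stronger: it has no VC dimension, no Rademacher complexity on local data, and no logarithm of the number of clients. For $k$ classes, the factor $k^{3/2}$ becomes $k$.

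## 1. Introduction

In federated learning (FL) with ensemble distillation, each client trains a local model, and the server fits a global model to their averaged predictions on unlabeled auxiliary data [8]. PerAda [15] uses this global model to regularize personalized models. Its central guarantee [15, Theorem 1] bounds the target error of the global model in terms of the local training errors, the divergence between local and target samples, the distillation error, and the shift of the auxiliary distribution.

The original argument, which is the only proof of this theorem known to us, uses uniform convergence in three places: for the distillation error, for each local risk, and for each client's divergence from the target.

**Our Approach.** We show that only the first use is needed. The divergence in the theorem is *empirical* and is already a supremum over the model class, so it accounts for overfitting by itself. We never pass through the local population risks or the population divergences. Our contributions are as follows.

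- We prove the PerAda bound from one triangle inequality and two concentration steps, with no term larger than in the original (Theorem 1).
- We recover the bound for personalized models from the same argument (Theorem 2).
- We clarify the divergence term, which [15] defines through characteristic functions. Section 3 gives its extension to softmax outputs. Appendix B treats the other usual convention and shows which readings make the printed statement false.

## 2. Related Work

**Generalization under Distillation.** Early FL bounds concern the ensemble itself [8, 17]. Hsu et al. [5] compare two predictors through the $\ell_1$ distance between their softmax outputs, and Xie et al. [15] bring this comparison to FL. Our treatment of the distillation error follows these two papers, using classical symmetrization [2, 6] and scalar contraction [7]. The vector contraction of Foster and Rakhlin [4], used in [15], is not needed.

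**Domain Adaptation.** Standard bounds add a VC or Rademacher penalty when they replace a population divergence by an empirical one [3, 9, 16]. Sicilia et al. [13] use a divergence and a joint error that are both measured on the samples, together with a PAC-Bayes complexity term. The labeled divergence defined in [15] is, up to a factor of two, a $\mathcal Y$-discrepancy in the sense of Mohri and Muñoz Medina [11].

**Ghost Samples.** Selecting a worst function on one sample and testing it on an independent sample is the first step in the symmetrization argument of Vapnik and Chervonenkis [14]. Closest to our key lemma is the maximum-discrepancy penalty of Bartlett, Boucheron and Lugosi [1], which bounds the generalization gap by comparing two halves of a sample. We apply this idea across different distributions, with the target sample as a common ghost sample for all clients.

## 3. Preliminaries and Challenges

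There are $M$ clients, and $\operatorname{avg}_m$ stands for $\frac1M\sum_{m=1}^M$. A *model* maps $x\in\mathcal X$ to a probability vector on $k$ classes. The local models $h_m\in\mathcal H_m$ and the global model $g\in\mathcal G$ range over fixed classes, and $\bar h=\operatorname{avg}_m h_m$ is the ensemble. As usual, suprema are assumed measurable.

The local sample $D_m$ and the target sample $D$ consist of $n$ i.i.d. labeled points from $\mu_m$ and $\mu$, respectively. The auxiliary sample $D_{\rm aux}$ consists of $N$ i.i.d. inputs from $\mu_{\rm aux}$. The target sample is drawn independently of $(D_1,\dots,D_M)$; Appendix B recovers the original bound without this convention too. We write $\nu\varphi=\int\varphi\,d\nu$ and identify a sample with its empirical measure, so $D\varphi$ is a sample mean.

**Quantities in the Bound.** Let
$$\operatorname{err}(g)=\Pr_\mu[\arg\max_j g(x)_j\ne y],\qquad \varepsilon_\nu(h)=\mathbb E_\nu[1-h(x)_y].$$
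The training error $\mathtt{ERR}(D_m,h_m)$ of [15] is $\varepsilon_{D_m}(h_m)$. Put
$$\Phi=D_{\rm aux}\|g-\bar h\|_1,\qquad \mathrm{TV}=\sup_{A\subseteq\mathcal X}|\mu(x\in A)-\mu_{\rm aux}(A)|,$$
$$\lambda_m=\min_{h\in\mathcal H_m}\big(\varepsilon_{\mu_m}(h)+\varepsilon_\mu(h)\big),\qquad \tau(s,\delta)=\sqrt{\frac{\log(1/\delta)}{2s}}.$$
On the auxiliary points $x_1,\dots,x_N$, with independent uniform signs $\sigma_i$, let
$$\operatorname{Rad}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(x_i).$$
Writing $|_j$ for the class of $j$-th output coordinates, set
$$R=\max_j\operatorname{Rad}(\mathcal G|_j)+\max_j\operatorname{avg}_m\operatorname{Rad}(\mathcal H_m|_j).$$

**Client Heterogeneity.** Definition 2 of [15] regards $(x,y)\mapsto h(x)_y$ as the characteristic function of a set $I(h)$. It defines the divergence as twice the largest difference between the masses that two distributions give to such a set. For $D_m$ and $D$ this is
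$$\hat d_m=2\sup_{h\in\mathcal H_m}\big|\mathbb E_{D_m}h(x)_y-\mathbb E_D\,h(x)_y\big|.\tag{1}$$
We use (1) for all models, whether or not their outputs are one-hot. Some such extension is necessary: for softmax models the literal sets $\{h(x)_y=1\}$ are empty, and using them makes the theorem false (Example 1). Taking the supremum over a larger class, or over all level sets $\{h(x)_y>t\}$, can only increase (1), so our result covers those conventions as well.

**The PerAda Bound.** Theorem 1 of [15] states that, with probability at least $1-\delta$, all $h_m\in\mathcal H_m$ and $g\in\mathcal G$ satisfy
$$\begin{aligned}\operatorname{err}(g)\le2\varepsilon_\mu(g)\le{}&\operatorname{avg}_m\big(2\varepsilon_{D_m}(h_m)+\hat d_m+\lambda_m\big)+2\Phi+4\,\mathrm{TV}+O(k^{3/2}R)\\&+6\tau\big(n,\tfrac{\delta}{6M}\big)+6\tau\big(N,\tfrac\delta6\big)+\operatorname{avg}_m\big(v_m+O(\operatorname{Rad}_n(\mathcal H_m))\big).\end{aligned}\tag{2}$$
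Here $\operatorname{Rad}_n(\mathcal H_m)\ge0$ is a Rademacher complexity on the local data, and
$$v_m=8\sqrt{\frac{2d_m\log(2n)+\log(6M/\delta)}{n}},$$
where $d_m$ is the VC dimension of $\mathcal H_m$.

The challenge is that the models depend on the data. For each client, the original proof moves from $\mu$ to $\mu_m$ by domain adaptation, then from $\mu_m$ to $D_m$, and pays a complexity penalty for each move.

## 4. Method

We measure everything in the $\ell_1$ norm. With $e_y$ the one-hot vector of the label, define
$$\ell_h(x,y)=\|h(x)-e_y\|_1=2(1-h(x)_y),\qquad \rho_{g,h}(x)=\|g(x)-h(x)\|_1.$$
Both functions take values in $[0,2]$, and $\nu\ell_h=2\varepsilon_\nu(h)$. A misclassified point has $g(x)_y\le\frac12$. Together with the triangle inequality, this gives
$$\mathbf 1[\arg\max_jg(x)_j\ne y]\ \le\ \ell_g\ \le\ \operatorname{avg}_m\ell_{h_m}+\rho_{g,\bar h}.\tag{3}$$

**Local Models.** We move the first term directly from $\mu$ to the samples $D_m$. The cost is the average of
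$$\Gamma_m:=\sup_{h\in\mathcal H_m}(D-D_m)\ell_h\ \le\ \hat d_m,\tag{4}$$
plus the sampling error on $D$ of a *single* function (Lemma 2).

**Distillation.** We move the second term from $\mu$ to $\mu_{\rm aux}$ by total variation, and then to $D_{\rm aux}$ by symmetrization (Lemma 3).

## 5. Generalization Bounds of PerAda

Complete proofs of both theorems are in Appendix A.

**Global Model.**

**Theorem 1 (Global model).** *For $\delta\in(0,1)$, with probability at least $1-\delta$, all $h_m\in\mathcal H_m$ and $g\in\mathcal G$ satisfy*
$$\begin{aligned}\operatorname{err}(g)\le2\varepsilon_\mu(g)\le{}&\operatorname{avg}_m\big(2\varepsilon_{D_m}(h_m)+\hat d_m\big)+\Phi+2\,\mathrm{TV}+2kR\\&+2\tau\big(n,\tfrac\delta2\big)+6\tau\big(N,\tfrac\delta2\big).\end{aligned}\tag{5}$$
*In particular, (2) holds.*

*Remark 1.* (1) **Strength.** Each term of (5) is at most its counterpart in (2), and the omitted terms are nonnegative. (2) **Local complexity.** A class that can overfit the local data tends to have large $\hat d_m$, even when $\mu_m=\mu$. The theorem shows that no further penalty is required. (3) **Assumptions.** The proof uses neither covariate shift nor finite VC dimension. The local samples may depend on one another, and $D_{\rm aux}$ may depend on all the other samples.

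**Personalized Models.** Let $\mathcal P$ be a class containing every client's personalized class.

**Theorem 2 (Personalized models).** *With probability at least $1-\delta$, all $p\in\mathcal P$ and $g\in\mathcal G$ satisfy*
$$\operatorname{err}(p)\le2\varepsilon_\mu(g)+D\|p-g\|_1+2k\Big(\max_j\operatorname{Rad}(\mathcal P|_j)+\max_j\operatorname{Rad}(\mathcal G|_j)\Big)+6\tau(n,\delta),$$
*where the Rademacher complexities are computed on the inputs of $D$.*

*Remark 2.* Since $u\le2\min\{1,u\}$ for $u\in[0,2]$, this implies Theorem 2 of [15].

## 6. Conclusion

The target sample in the PerAda bound can serve as a ghost sample for every client. Using it this way replaces the domain-adaptation theorem and all client-side uniform convergence by one application of Hoeffding's inequality, and removes their penalties from the bound.

# Appendix

- Appendix A proves Theorems 1 and 2.
- Appendix B discusses other readings of (2). It is not needed for either theorem.

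## A. Generalization Analysis

### A.1 Preliminaries and a Useful Lemma

**Bounded differences [10].** Let $Z$ be a function of $s$ independent random variables, and suppose that changing any one of them changes $Z$ by at most $c/s$. Then
$$\Pr[Z>\mathbb EZ+c\,\tau(s,\delta)]\le\delta.\tag{6}$$
For a sample mean this is Hoeffding's inequality.

We also use the simplest case of the contraction principle [7], and include its proof.

**Lemma 1.** *For a uniformly bounded class $\mathcal F$ of real functions, $\operatorname{Rad}(\{|f|:f\in\mathcal F\})\le\operatorname{Rad}(\mathcal F)$.*

*Proof.* Let $A$ and $u$ be bounded real functions on $\mathcal F$. Of the two numbers $\sup(A+u)$ and $\sup(A-u)$, the larger equals $\sup(A+|u|)$ and the smaller is at least $\sup(A-|u|)$. Hence, for a uniform sign $\sigma$,
$$\mathbb E_\sigma\sup(A+\sigma|u|)\le\mathbb E_\sigma\sup(A+\sigma u).$$
In the Rademacher sum, condition on all signs except $\sigma_i$, take $u(f)=f(x_i)$, and let $A$ be the sum of the other terms. This removes the $i$-th absolute value. Repeat for each $i$. ∎

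### A.2 Proof for the Global Model (Theorem 1)

**Overview.** Lemmas 2 and 3 bound the $\mu$-means of the two terms on the right of (3).

**Main Analysis.**

**Lemma 2 (Local models).** *With probability at least $1-\delta$, all $h_m\in\mathcal H_m$ satisfy*
$$\operatorname{avg}_m\mu\ell_{h_m}\le\operatorname{avg}_m\big(D_m\ell_{h_m}+\Gamma_m\big)+2\tau(n,\delta).$$

*Proof.* Condition on $D_1,\dots,D_M$. Then $D$ is still an i.i.d. sample from $\mu$, while
$$V=\sup_{h_1,\dots,h_M}\operatorname{avg}_m(\mu-D_m)\ell_{h_m}$$
is a constant. Fix models $w_1,\dots,w_M$ attaining $V$ to within $\eta>0$, and put $\varphi=\operatorname{avg}_m\ell_{w_m}$. Then
$$V-\eta\ \le\ (\mu-D)\varphi+\operatorname{avg}_m(D-D_m)\ell_{w_m}\ \le\ (\mu-D)\varphi+\operatorname{avg}_m\Gamma_m.$$
The function $\varphi$ takes values in $[0,2]$ and does not depend on $D$. Applying (6) to $(\mu-D)\varphi$ gives
$$\Pr\big[V>\operatorname{avg}_m\Gamma_m+2\tau(n,\delta)+\eta\big]\le\delta.$$
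Let $\eta\downarrow0$ and average over the local samples. ∎

**Lemma 3 (Distillation).** *With probability at least $1-\delta$, all $h_m\in\mathcal H_m$ and $g\in\mathcal G$ satisfy*
$$\mu\rho_{g,\bar h}\le\Phi+2\,\mathrm{TV}+2kR+6\tau(N,\delta).$$

*Proof.* Let $\mathcal F$ be the class of all functions $\rho_{g,\bar h}$, and let $U=\sup_{f\in\mathcal F}(\mu_{\rm aux}-D_{\rm aux})f$. Each $f\in\mathcal F$ equals $\int_0^2\mathbf 1[f>t]\,dt$, so $(\mu-\mu_{\rm aux})f\le2\,\mathrm{TV}$. Therefore
$$\mu\rho_{g,\bar h}\le\Phi+2\,\mathrm{TV}+U.$$

Let $(x_i')$ be an independent copy of the auxiliary sample. Jensen's inequality and the symmetry of each pair $(x_i,x_i')$ give
$$\mathbb EU\le\mathbb E\sup_f\frac1N\sum_i\big(f(x_i')-f(x_i)\big)=\mathbb E\sup_f\frac1N\sum_i\sigma_i\big(f(x_i')-f(x_i)\big)\le2\,\mathbb E\operatorname{Rad}(\mathcal F).$$
Changing one $x_i$ changes each of $U$ and $\operatorname{Rad}(\mathcal F)$ by at most $2/N$. Apply (6) to $U-2\operatorname{Rad}(\mathcal F)$ with $c=6$. With probability at least $1-\delta$,
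$$U\le2\operatorname{Rad}(\mathcal F)+6\tau(N,\delta).$$

Finally, $\rho_{g,\bar h}=\sum_j|g_j-\bar h_j|$. Subadditivity of the supremum, Lemma 1 and the symmetry of the signs give
$$\operatorname{Rad}(\mathcal F)\le\sum_{j=1}^k\operatorname{Rad}(\{g_j-\bar h_j\})\le\sum_{j=1}^k\Big(\operatorname{Rad}(\mathcal G|_j)+\operatorname{avg}_m\operatorname{Rad}(\mathcal H_m|_j)\Big)\le kR.$$
This proves the lemma. ∎

*Proof of Theorem 1.* Integrate (3) against $\mu$, apply Lemmas 2 and 3 with failure probability $\delta/2$ each, and use (4). ∎

### A.3 Proof for the Personalized Models (Theorem 2)

As in (3), $\operatorname{err}(p)\le\mu\ell_g+\mu\rho_{p,g}$. Apply Lemma 3 with $M=1$, with the classes $(\mathcal P,\mathcal G)$ in place of $(\mathcal G,\mathcal H_1)$, and with the inputs of $D$ as the auxiliary sample. In this case $\mathrm{TV}=0$. ∎

## B. Additional Discussion

**The Disagreement Divergence.** Although [15] defines a labeled divergence, it uses the notation $\mathcal H\Delta\mathcal H$ of [3], where the divergence compares pairs of models. For probability vectors, that quantity is
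$$\tilde d_m=\sup_{h,h'\in\mathcal H_m}|(D-D_m)\rho_{h,h'}|.$$
It agrees with the usual one for one-hot models, where $\rho_{h,h'}=2\cdot\mathbf 1[h\ne h']$. We claim that (2) holds with $\tilde d_m+2\lambda_m$ in place of $\hat d_m+\lambda_m$, even with its last average deleted.

Let $h_m^*$ attain $\lambda_m$. The triangle inequality gives $|\ell_h-\rho_{h,h_m^*}|\le\ell_{h_m^*}$, so
$$\Gamma_m\le\tilde d_m+D\ell_{h_m^*}+D_m\ell_{h_m^*}.$$
Apply (6) to these $2M$ sample means, with failure probability $\delta/(6M)$ each. With probability at least $1-\delta/3$,
$$\Gamma_m\le\tilde d_m+2\lambda_m+4\tau\big(n,\tfrac\delta{6M}\big)\quad\text{for all }m.\tag{7}$$
Now use (7) in place of (4), and apply Lemmas 2 and 3 with failure probability $\delta/3$ each. The claim follows because $\tau(n,\delta/3)\le\tau(n,\delta/(6M))$.

The coefficient $2\lambda_m$ is also what the argument in [15] produces when its Lemma 8 is doubled. Part (b) below shows that it cannot be lowered for $\tilde d_m$.

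**Example 1 (Two readings that fail).** Take $M=1$, $k=2$ and $\mathcal X=\{a,b\}$, with the label always equal to $1$. Concentrate $\mu_1$ at $a$, and both $\mu$ and $\mu_{\rm aux}$ at $b$. For $0<\eta<1/4$, define
$$h(a)_1=1-\eta,\qquad h(b)_1=\eta,\qquad h'(a)_1=h'(b)_1=1-\eta.$$
Let $\mathcal G=\{h\}$ and $g=h_1=h$. The samples are deterministic, and
$$\operatorname{err}(g)=1,\qquad 2\varepsilon_\mu(g)=2-2\eta,\qquad 2\varepsilon_{D_1}(h_1)=2\eta,\qquad \Phi=\mathrm{TV}=0.$$
In both cases below, the complexity and confidence terms of (2) vanish as $n,N\to\infty$.

(a) Let $\mathcal H_1=\{h,h'\}$, so that $\lambda_1=2\eta$. Neither model ever outputs probability $1$, so the divergence computed from the literal sets $\{h(x)_y=1\}$ is zero. The right side of (2) would then tend to $4\eta<\operatorname{err}(g)$.

(b) Let $\mathcal H_1=\{h\}$, so that $\tilde d_1=0$ and $\lambda_1=1$. A version of (2) with $\tilde d_1+c\lambda_1$ would give $2-2\eta\le2\eta+c$. Letting $\eta\downarrow0$ forces $c\ge2$.

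**A Dependent Target Sample.** If $D$ may depend on the local samples, (2) still holds, with the term $v_m$ now put to use. Take $d_m$ to be the VC dimension of the sets $\{(x,y):h(x)_y>t\}$ for $h\in\mathcal H_m$ and $0\le t<1$. For one-hot models these are exactly the sets $I(h)$. The classical VC inequality [14, 12] states that, for a family of sets of VC dimension $d$,
$$\Pr\Big[\sup_A|\mu(A)-D(A)|>r\Big]\le4(2n+1)^de^{-nr^2/8}.$$
For $d=d_m$ and $r=v_m/2$, the right side is at most $4(\delta/(6M))^2\le\delta/(3M)$. Integrating over $t$ and taking a union bound over $m$ shows that, with probability at least $1-\delta/3$,
$$\mu\ell_h\le D\ell_h+v_m\le D_m\ell_h+\Gamma_m+v_m\quad\text{for all }m\text{ and }h\in\mathcal H_m.$$
Use this in place of Lemma 2, and apply Lemma 3 with failure probability $\delta/3$. Then (4) gives (2), and (7) gives its version with $\tilde d_m+2\lambda_m$, under any dependence between the samples.
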